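# Memory-Loss Need Not Have an Edge: Three Realization Results for Driven Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks are commonly tuned by raising a gain until they are about to lose the echo state property. Manjunath made this edge-of-criticality precise through the parameter-encoding map, which is always upper semicontinuous and is continuous wherever the echo state property holds. Can more be said for the standard tanh network? We show that, without assumptions on the input, it cannot. For a single neuron, the gains at which an input is echoed can form any $G_\delta$ set containing $(0,1]$, and no other set. For a stationary ergodic input, the echo state property can fail on exactly any prescribed closed subset of a compact interval of gains above one. For explicit networks of two or three neurons, every upper semicontinuous interval-valued map within a natural range occurs exactly as a coordinate of a parameter-encoding map.

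## 1. Introduction

A driven system is useful for computation when its state reflects the input and has forgotten the initial condition. In reservoir computing this is called the echo state property (ESP) [2], and it depends on the input as well as on the system [3]. The usual picture is that a network has the ESP at low gain and loses it at some critical gain, near which it works best. This article asks how much of that picture is forced by the equations.

We follow the framework of Manjunath [1]. A recurrent neural network (RNN) is the driven system
$$g(\alpha,u,x)=\tanh(Au+\alpha Bx),\qquad x\in X=[-1,1]^N,$$
where $\tanh$ acts on each coordinate, $B$ is invertible with unit spectral radius, and $\alpha>0$ is the gain. For a left-infinite input $\overleftarrow u=(\ldots,u_{-2},u_{-1})$, let $\mathcal E_n(\alpha,\overleftarrow u)$ be the image of $X$ under the last $n$ inputs. These sets decrease to the *encoding* $\mathcal E(\alpha,\overleftarrow u)$, and the ESP holds precisely when the encoding is one point.

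The map $\alpha\mapsto\mathcal E(\alpha,\overleftarrow u)$ is the *parameter-encoding map*. We call the set of gains where it is single-valued the *ESP set* of the input. A gain that divides an interval into a part with the ESP and a part without it is an *ESP threshold*. It is *soft* if the map is continuous there. Otherwise it is *hard*, and is called the edge-of-criticality.

It is shown in [1] that the parameter-encoding map is upper semicontinuous (u.s.c.), that it is continuous on the ESP set (result (R2)), and that it is continuous exactly where $\{\mathcal E_n\}$ is equicontinuous (result (R3)). These proofs use only continuity and compactness. An RNN is analytic in its gain, so one might expect stronger conclusions for it, such as a threshold, a modulus of continuity, or continuity almost everywhere.

Related work does not decide this. Pullback attractors are continuous on a residual set of parameters [4], and Ortega and Rossmannek [5] prove generic continuity with respect to the input. Particular ways of losing the ESP are studied in [6, 7]. Specially built RNNs can be programmed by their input [8], but at one fixed value of the weights. I know of no earlier result that determines the possible ESP sets or parameter-encoding maps of a fixed network.

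The difficulty is that one input must steer a continuum of networks, one for each gain. This is a problem of ensemble control. It has been treated for linear systems by complex approximation [9] and for continuous-time systems by Lie brackets [10], and neither theory covers a saturating neuron. We borrow the use of Mergelyan's theorem from [9] and from universal Taylor series [11]. We combine it with the delayed loss of stability analysed by Neishtadt [12] and, for period doubling, by Baesens [13]. Alternating the two enlarges the controlled range of gains until it covers any compact interval above one.

Section 2 describes the results informally, Section 3 states and proves them, and Section 4 discusses their consequences and limits.

## 2. Three Realization Results

The following statements are proved as Theorems 1, 2 and 3.

**(S1).** For the neuron $x_{n+1}=\tanh(u_n+\alpha x_n)$, a set of gains is the ESP set of some input if and only if it contains $(0,1]$ and is a $G_\delta$, that is, a countable intersection of open sets.

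**(S2).** On a compact interval of gains above one, any relatively open set is the set where this neuron has the ESP almost surely, for some bounded stationary ergodic input.

**(S3).** For explicit RNNs of two or three neurons, upper semicontinuity is the only restriction on how the range of the last neuron depends on the gain, as long as this range stays between the two resting states of an undriven neuron.

By **(S1)**, an ESP threshold need not exist in any interval above one. There is an input that is echoed at every irrational gain above one and at no rational one. Another is echoed at every gain except one. If the ESP set meets $(1,\infty)$ in a dense $G_\delta$ of measure zero, the parameter-encoding map is discontinuous at almost every $\alpha>1$. Thus residual continuity cannot be improved to continuity on a set of positive measure.

Result **(S2)** shows that stationarity does not restore a single edge. The ESP can fail on a Cantor set of positive measure and hold almost surely in its gaps. Almost every realization then has a discontinuity at every point of the Cantor set.

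Result **(S3)** is a converse to the semicontinuity proved in [1]. It yields the complete list of possible pairs consisting of an ESP set and a discontinuity set (Corollary 3.1). It also shows that (R2) has no quantitative version. The ESP can hold throughout an interval while the response is any sufficiently small continuous function of the gain, for instance a nowhere differentiable one.

## 3. Mathematical Details and Proofs

Throughout, $J=[a,b]\subset(1,\infty)$. Put $T(x)=\tanh(\alpha x)$, and let $p=p(\alpha)$ be its positive fixed point. Then $p$ is continuous and increasing, $T'(p)<1$, and $T^n(x)\to p$ locally uniformly in $\alpha>1$ and $x>0$.

A *word* $w$ is a finite list of inputs, and $g_w$ is the map of $\mathbb R^N$ obtained by feeding them in order. In a concatenation $ww'$, the word $w$ is fed first. By oddness, $g_{-w}(-x)=-g_w(x)$. We suppress $\alpha$ from the notation, and maps act pointwise on functions of $\alpha$. The inputs never depend on $\alpha$.

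We use three classical facts.

* **Mergelyan's theorem** [14, Theorem 20.5]. If $K\subset\mathbb C$ is compact with connected complement, every function continuous on $K$ and holomorphic in its interior is a uniform limit of polynomials.
* **Koenigs' theorem** [15, §8]. Let an analytic interval map $\Psi$ with nonvanishing derivative depend analytically on $\alpha$, and have a fixed point $y_*$ with multiplier $1/\lambda$, where $|\lambda|>1$. On the basin of $y_*$ there is a coordinate $Y$, jointly analytic in the state and $\alpha$, with $Y(y_*)=0$, $Y'(y_*)=1$ and $Y\circ\Psi=Y/\lambda$.
* **The minimum principle** [16, §II.6]. The derivative of an increasing map with negative Schwarzian derivative has no positive local minimum. Compositions of $\tanh$ and invertible affine maps, involving $\tanh$ at least once, have negative Schwarzian derivative.

**Theorem 1 (ESP sets of one neuron).** *Let $g(\alpha,u,x)=\tanh(u+\alpha x)$. A set $G\subset(0,\infty)$ is the ESP set of some input if and only if it is a $G_\delta$ containing $(0,1]$. If the ESP set is prescribed only on $J$, the input can be taken bounded.*

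Under zero input, the neuron tends to $p$ or $-p$ according to the sign of its state. After a word $w$, the outcome is therefore decided by the position of the initial state relative to the zero of $g_w$. The theorem will follow from the next lemma, which says that this zero can depend on the gain in any way.

**Lemma 3.1 (Placing the zero).** *For every $\sigma\in C(J)$ and $\eta>0$ there is a word $w$ such that, for every $\alpha\in J$, the increasing function $g_w:\mathbb R\to\mathbb R$ has a zero within $\eta$ of $\sigma(\alpha)$. The entries of $w$ are bounded by a constant depending only on $J$.*

To prove it we run the neuron backwards, with a change of sign at each step. Let
$$R_U(y)=\frac{U-\operatorname{artanh}y}{\alpha}\quad(|y|<1),\qquad R_U^{-1}(y)=\tanh(U-\alpha y).$$
The map $R_U$ has one fixed point $y_U$, given by $\operatorname{artanh}y_U+\alpha y_U=U$. Its multiplier is $-m$, where
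$$m=m(\alpha,U)=\frac1{\alpha(1-y_U^2)}.$$
For $U\ge0$, $m$ is strictly decreasing in $\alpha$. Also $m(\alpha,0)<1$, $\partial_Um>0$ for $U>0$, and $m\to\infty$ uniformly on $J$ as $U\to\infty$.

When $m>1$, the point $y_U$ attracts all of $\mathbb R$ under $R_U^{-1}$. Otherwise this bounded decreasing map would have a 2-cycle surrounding $y_U$. The derivative of its square would then equal $1$ somewhere on each side of $y_U$ and be less than $1$ at $y_U$, contrary to the minimum principle.

We consider two families of maps $\Phi_c$ with a small control $c$. Each has a fixed point $y_*$ of $\Phi_0$, with multiplier $\lambda$. We put $m=|\lambda|$ and $\gamma=\partial_c\Phi_c(y_*)|_{c=0}$. The second family is needed only for Theorem 3.

| | $\Phi_c(y)$ | $y_*$ | $\lambda$ | $\gamma$ | Basin of $y_*$ under $\Phi_0^{-1}$ when $m>1$ |
|---|---|---|---|---|---|
| (I) | $R_{U+c}(y)$, with $U\ge0$ fixed | $y_U$ | $-m(\alpha,U)$ | $1/\alpha$ | $\mathbb R$ |
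| (II) | $\tanh(\alpha y+c)$ | $0$ | $\alpha$ | $1$ | $(-p,p)$ |

For $\sigma,\tau\in C(J)$, write $\sigma\rightsquigarrow\tau$ if $\tau$ is a uniform limit of images of $\sigma$ under finite compositions of maps of the family, each image being defined on all of $J$. This relation is closed in $\tau$. It is transitive because each fixed composition is continuous on an open subset of $C(J)$.

**Lemma 3.2 (Control at a repelling point).** *In either family, call $\sigma\in C(J)$ eligible if it equals $y_*$ wherever $m\le1$ and lies in the basin wherever $m>1$. Then $y_*\rightsquigarrow\sigma$ for every eligible $\sigma$, with arbitrarily small controls.*

**Proof.** For $\rho>1$, let $P(\rho)$ be the assertion for those eligible $\sigma$ that equal $y_*$ on $\{m\le\rho\}$. It is trivial when $\rho\ge\max_Jm$. We show that $P(\rho^{5/4})$ implies $P(\rho)$, which gives $P(\rho)$ for every $\rho>1$. This suffices, because cutting off $\sigma-y_*$ near $\{m\le1\}$ approximates any eligible $\sigma$ by functions of this kind.

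Fix $\rho$ and such a $\sigma$. On $\{m\ge\sqrt\rho\}$ use the Koenigs coordinate $Y$ of $\Phi_0^{-1}$, and put $Y_0=Y(\sigma)$.

*Choice of controls.* The map $\alpha\mapsto\lambda(\alpha)$ is injective. On $K=\{|\zeta|\le\rho\}\cup\lambda(J)$, define a function to be $0$ on the disc and $Y_0(\alpha)/\gamma(\alpha)$ at $\lambda(\alpha)$ when $m\ge\rho$. It satisfies the hypotheses of Mergelyan's theorem, so some polynomial $Q(\zeta)=\sum_{k<M}c_k\zeta^k$ approximates it within $\delta$. By symmetry we may take the $c_k$ real. Cauchy's estimate gives
$$|c_k|\le\delta\rho^{-k}.\tag{1}$$
All constants below are independent of $\delta$ and $M$, and $\delta$ is small.

*The preimage of $\sigma$.* On $\{m\ge\sqrt\rho\}$ set $\sigma_0=\sigma$, $\sigma_{k+1}=\Phi_{c_k}^{-1}(\sigma_k)$ and $Y_k=Y(\sigma_k)$. On a fixed compact neighbourhood of the uncontrolled orbits, Taylor's formula gives
$$\lambda Y_{k+1}=Y_k-\gamma c_k+O\big(|c_k|(|Y_k|+|c_k|)\big).\tag{2}$$
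Put $\beta=\min(m,\rho)$. By (1) and induction, $|Y_k-\lambda^{-k}Y_0|\le C\delta k\beta^{-k}$. Hence the orbits stay in that neighbourhood, and $|Y_k|\le C(k+1)\beta^{-k}$. Multiplying (2) by $\lambda^k$ and summing, we obtain
$$\lambda^MY_M=Y_0-\gamma Q(\lambda)+O\Big(\delta\sum_k(k+1)\Big(\frac m{\rho\beta}\Big)^k\Big).$$
If $m\le\rho^{3/2}$, then $m/(\rho\beta)\le\rho^{-1/2}$. Therefore
$$|Y_M|\le C\delta m^{-M}\qquad\text{on }\{\sqrt\rho\le m\le\rho^{3/2}\}.\tag{3}$$

*A new starting function.* Choose a continuous $\chi:J\to[0,1]$ that is $0$ on $\{m\le\rho^{5/4}\}$ and $1$ on $\{m\ge\rho^{3/2}\}$. Define $\sigma'$ by $Y(\sigma')=\chi Y_M$ on $\{m\ge\sqrt\rho\}$, and by $\sigma'=y_*$ elsewhere. By $P(\rho^{5/4})$ we have $y_*\rightsquigarrow\sigma'$. Now apply $\Phi_{c_0}\circ\cdots\circ\Phi_{c_{M-1}}$ to $\sigma'$.

* Where $m\ge\rho^{3/2}$, the result is exactly $\sigma$.
* Where $\sqrt\rho\le m\le\rho^{3/2}$, the map $\Phi_{c_k}$ has derivative $\lambda+O(|c_k|)$ in the coordinate $Y$. By (1) and (3), the new orbit differs from $Y_k$ by at most $C\delta m^{-k}$ at index $k$. It is therefore defined, and ends within $C\delta$ of $\sigma$.
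* Where $m\le\sqrt\rho$, the maps have Lipschitz constant at most $\rho^{3/4}$ in a fixed neighbourhood of $y_*$. The orbit starts at $y_*$, so it stays within $C\sum_k|c_k|\rho^{3k/4}\le C'\delta$ of $y_*=\sigma$.

Letting $\delta\to0$ proves $P(\rho)$. ∎

In family (I), the lemma controls only the gains with $m(\alpha,U)>1$, and at $U=0$ there are none. The next lemma allows us to increase $U$.

**Lemma 3.3 (A slow sweep).** *For every $U_0\ge0$ and every sufficiently small $\delta>0$, we have $y_{U_0}\rightsquigarrow y_{U_0+\delta}$, using only maps $R_U$ with $|U-U_0|\le1$.*

**Proof.** Let $\varepsilon=\delta/n$ with $n$ large. All constants are independent of $\delta$, $n$ and $\alpha\in J$.

*Almost invariant curves.* We use the iteration behind the delay results of [12, 13]. For some $r>0$, the function $\mathbf y(U)=y_U$ extends holomorphically to $|U-U_0|\le3r$, with bounded derivative. For $e=\pm\varepsilon$, write $\Delta h(U)=h(U+e)-h(U)$ and define
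$$h_0=\mathbf y,\qquad h_{j+1}(U)=\mathbf y\big(U-\alpha\Delta h_j(U)\big).$$
Let $D_j$ be the disc about $U_0$ of radius $2r-jL\varepsilon$, where $L=2+2b\sup|\mathbf y'|$. Cauchy's estimate gives
$$\sup_{D_{j+1}}|\Delta f|\le\frac1{L-1}\sup_{D_j}|f|$$
for holomorphic $f$. Since $|h_1-h_0|\le C\varepsilon$ on $D_0$, induction yields $|h_{j+1}-h_j|\le C\varepsilon2^{-j}$ on $D_j$. The iteration remains defined because $\Delta h_j=O(\varepsilon)$.

Take $h=h_j$ with $j=\lfloor r/(L\varepsilon)\rfloor$. We have $\operatorname{artanh}h_{j+1}+\alpha h_{j+1}=U-\alpha\Delta h_j$. It follows that, for real $|U-U_0|\le r$ and some $\kappa>0$,
$$|h(U)-y_U|\le C\varepsilon,\qquad |R_U(h(U))-h(U+e)|\le C\exp(-\kappa/\varepsilon).\tag{4}$$

*The sweep.* Apply $R_U$ first with $U=U_0-k\varepsilon$ for $0\le k<2n$, and then with $U=U_0-2\delta+k\varepsilon$ for $0\le k<3n$. Let $J_0=\{\alpha\in J:m(\alpha,U_0)\le1\}$. We claim that, for $\alpha\in J_0$ and small $\delta$, every initial product of the numbers $m(\alpha,U)$ along either of these two legs is at most $1$.

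If $U_0=0$, all factors are less than $1$. If $U_0>0$, then for each $\alpha$ the slope $\partial_U\log m$ stays in some range $[s,2s]$ with $s>0$. On the first leg all factors are at most $1$. On the second leg, the first $2n$ logarithms are negative and sum to at most $-s\varepsilon n(2n+1)$. The positive parts of the others sum to at most $s\varepsilon n(n-1)$. This proves the claim.

Start at $y_{U_0}$ with $\alpha\in J_0$. Along either leg, let $d_k$ be the distance of the orbit from $h(U_k)$, where $U_k$ is the $k$th value of $U$ and $h$ is the curve for that leg. By (4), while $d_k$ is small,
$$d_{k+1}\le m(\alpha,U_k)\big(1+C(\varepsilon+d_k)\big)d_k+C\exp(-\kappa/\varepsilon).$$
Suppose $d_0\le H\varepsilon$. While $d_k\le3H\varepsilon$, the product of the factors $1+C(\varepsilon+d_k)$ is at most $\exp(3C\delta(1+3H))$, which is at most $2$ for small $\delta$. The additive errors contribute at most $3nC\exp((C'\delta-\kappa)/\varepsilon)$, which is $o(\varepsilon)$ once $C'\delta<\kappa$. Hence $d_k\le3H\varepsilon$ throughout the leg when $n$ is large.

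Apply this with $H=C$ on the first leg and $H=5C$ on the second. For every $\alpha\in J_0$, the orbit is defined and ends within $O(\varepsilon)$ of $y_{U_0+\delta}$.

*The remaining gains.* Extend these end values from $J_0$ to a function $\tau\in C(J)$ within $O(\varepsilon)$ of $y_{U_0+\delta}$. The maps $R_U^{-1}$ are defined everywhere, so $\tau$ has a preimage $\sigma\in C(J)$ under the sweep. This preimage equals $y_{U_0}$ on $J_0$, so it is eligible. Lemma 3.2 gives $y_{U_0}\rightsquigarrow\sigma\rightsquigarrow\tau$. Now let $n\to\infty$. ∎

**Proof of Lemma 3.1.** Fix $U_1>0$ with $m(\cdot,U_1)>1$ on $J$, and allow only the maps $R_U$ with $|U|\le U_1+1$. The set $\{U\in[0,U_1]:0\rightsquigarrow y_U\}$ contains $0$ and is closed. By Lemma 3.3 its largest element is $U_1$.

At $U_1$ every continuous function is eligible, so $0\rightsquigarrow\sigma$ by Lemma 3.2. Thus some composition of maps $R_U^{-1}$ sends a function within $\eta$ of $\sigma$ exactly to $0$. By oddness this composition is $\pm g_w$, where the entries of $w$ are the numbers $U$ up to sign. ∎

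**Proof of Theorem 1.** ($\Longrightarrow$) The ESP set equals $\bigcap_j\bigcup_n\{\alpha:\operatorname{diam}\mathcal E_n<1/j\}$, which is a $G_\delta$. One step maps an interval of length $d$ to one of length at most $2\tanh(\alpha d/2)$, so every input has the ESP when $\alpha\le1$.

($\Longleftarrow$) Write $G\cap(1,\infty)=\bigcap_jG_j$ with decreasing open sets $G_j\subset(1,\infty)$. For $\alpha>1$ put $d_j(\alpha)=\min\{\operatorname{dist}(\alpha,\mathbb R\setminus G_j),1/\alpha\}$. List the pairs
$$K=\{2^{-n-1}\le d_j\le2^{-n}\},\qquad V=\{2^{-n-2}<d_j<2^{-n+1}\}\qquad(j\ge1,\ n\ge0)$$
as $(K_i,V_i)$, $i\ge1$, and put $L_i=[1+1/i,\,1+i]\setminus V_i$. Then $K_i$ and $L_i$ are disjoint compact subsets of $(1,\infty)$. A gain above one that belongs to $G$ lies in infinitely many $K_i$. A gain outside $G$ lies in finitely many $V_i$, hence in all but finitely many $L_i$.

Put $q_i=p(1+1/i)/2$. Apply Lemma 3.1 to a function equal to $2$ on $K_i$ and $0$ on $L_i$, with $\eta<q_{i+1}$. For $\alpha\in K_i$, the resulting word maps $X$ into $(-1,0)$. For $\alpha\in L_i$, it maps $\pm q_{i+1}$ to opposite sides of $0$. Appending enough zeros, we obtain successively nonempty words $w_1,w_2,\ldots$ with
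$$\operatorname{diam}g_{w_i\cdots w_1}(X)<1/i\ \text{ on }K_i,\qquad g_{w_i}([-q_{i+1},q_{i+1}])\supset[-q_i,q_i]\ \text{ on }L_i.$$

Let $\overleftarrow u=\cdots w_3w_2w_1$. The first property gives the ESP on $G$. If $\alpha\notin G$, the second holds for all $i>i_0$, for some $i_0$. The encoding then contains the image of $[-q_{i_0+1},q_{i_0+1}]$ under the injective map $g_{w_{i_0}\cdots w_1}$, so the ESP fails.

For the last assertion, intersect every $K_i$ and $L_i$ with $J$ and use the bound in Lemma 3.1. ∎

The same words give the rigorous version of **(S2)**.

**Theorem 2 (Ergodic inputs).** *For every closed set $F\subset J$ there is a bounded stationary ergodic input to the single neuron with the following properties. Every realization fails the ESP at every $\alpha\in F$. At each $\alpha\in J\setminus F$, the ESP holds almost surely.*

**Proof.** Write $J\setminus F=\bigcup_iK_i$ with $K_i$ compact, and put $q=p(a)/2$. As above, there are nonempty words $w_i$ with uniformly bounded entries such that
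$$g_{w_i}(X)\subset(-1,0)\ \text{ on }K_i,\qquad g_{w_i}([-q,q])\supset[-q,q]\ \text{ on }F.$$
Concatenate independent blocks, each equal to $w_i$ or $-w_i$ with probability $\pi_i>0$ apiece. Choose the $\pi_i$ so that the mean block length is finite. The stationary version of this process is ergodic, being a factor of a tower over a Bernoulli shift. On $F$ every block maps $[-q,q]$ over itself, so the ESP fails.

For $\alpha\in K_i$ we use the splitting argument of Dubins and Freedman [17]. Fix $x\in X$, and condition on the current partial block and the $n$ blocks before it. The point $x$ has at most one preimage under these blocks. The images of $X$ under $w_i$ and $-w_i$ are disjoint, so the image under the next earlier block misses this preimage with probability at least $\pi_i$. Hence $x$ belongs to the encoding with probability zero.

By Fubini's theorem the encoding almost surely has length zero. Being an interval, it is a point. ∎

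For **(S3)** we take $A$ to be the identity matrix and $B$ to be one of
$$B_2=\begin{pmatrix}\epsilon&0\\ \epsilon-1&1\end{pmatrix},\qquad B_3=\begin{pmatrix}\epsilon&0&0\\ \epsilon-1&1&0\\-1&1&1\end{pmatrix},\qquad 0<\epsilon b\le\tfrac12.$$
Both matrices are invertible with unit spectral radius.

**Theorem 3 (Parameter-encoding maps).** *Take either $B=B_3$ with any $J$, or $B=B_2$ with $b<\cosh^2(a\,p(a))$ and $\epsilon$ sufficiently small in terms of $J$. Let $l,r$ be functions on $J$ with $-p<l\le r<p$. There are an input $\overleftarrow u$ and a continuous $\xi:J\to\mathbb R^{N-1}$ such that*
$$\mathcal E(\alpha,\overleftarrow u)=\{\xi(\alpha)\}\times[l(\alpha),r(\alpha)]\qquad\text{for every }\alpha\in J$$
*if and only if $l$ is lower semicontinuous and $r$ is upper semicontinuous.*

The condition for two neurons holds for $J=[2,10]$. Since $T'(p)<1$, it also holds for some interval around each gain above one.

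The proof uses words that trim the state space from one side only. Let $\mathbf e$ denote the last coordinate vector.

**Lemma 3.4 (Trimming).** *In either network, let $f\in C(J)$ satisfy $|f|<p$, and let $\eta>0$. There is a word $w$ such that, on all of $J$:*

*(i) $g_w(X)\subset[-\eta,\eta]^{N-1}\times[-1,f+\eta]$;*

*(ii) the last coordinate of $g_w(p\mathbf e)$ exceeds $f-\eta$, and that of $g_w(-p\mathbf e)$ is less than $-p+\eta$.*

**Proof.** Assume $\eta<p(a)$, and put $s=x_2-x_1$. If the first two neurons receive a common input $v$, then
$$x_1\mapsto\tanh\theta,\qquad s\mapsto\tanh(\theta+\alpha s)-\tanh\theta,\qquad\text{where }\theta=v+\epsilon\alpha x_1.\tag{5}$$
In particular the sign of $s$ is preserved, and zero input at least halves $|x_1|$. If instead $x_1=0$ and only the second neuron receives input, then $x_2$ follows family (II). By Lemma 3.2, arbitrarily small inputs steer it from $0$ arbitrarily close to any continuous function between $-p$ and $p$. We call such a word a *steering word*.

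*Two neurons.* Choose $v\in(0,a\,p(a))$ with $\cosh^2v>b$, and require $\epsilon b\le\min\{v,\,a\,p(a)-v\}$. Feed the common input $v$ for $n$ steps, then zero for $n'$ steps, and then a steering word for $f$. We choose the steering word first, then $n'$, and then $n$.

After one step $x_1\ge0$, so $\theta\ge v$ for the rest of the first phase. By (5), the positive part of $s$ then shrinks by the factor $b/\cosh^2v<1$ at each step. When steering begins, $x_1$ and the positive part of $s$ are therefore as small as we please, for every initial state in $X$. Since the maps are continuous and increasing in $x_2$, (i) follows. The orbit of $p\mathbf e$ has $s>0$, so it begins the steering phase near $(0,0)$ and ends near $(0,f)$.

Along the orbit of $-p\mathbf e$ we have $0\le\theta\le\alpha p$ during the first two phases. The inequality $s\le-p$ persists there, because
$$\tanh(\alpha p-\theta)+\tanh\theta\ge\tanh(\alpha p)=p.$$
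Thus $x_2<-p+\eta$ when steering begins. Small inputs preserve this inequality, since $x_1\ge0$ and $T(-p+\eta)<-p+\eta$.

*Three neurons.* The third neuron receives no input, so $x_3\mapsto T(x_3+s)$. A *reset* is one large common input followed by $n$ zeros. The large input sends $(x_1,x_2)$ uniformly close to $(1,1)$. By (5), choosing $n$ and then the large input, we can keep $s$ arbitrarily small after the first step and finish with $(x_1,x_2)$ arbitrarily near $(0,0)$.

Our word ends with a reset that brings $x_1,x_2$ into $[-\eta,\eta]$, and whose $n$ zeros act on $x_3$ as $T^n$ up to an error less than $\eta/2$. Call the moment just after its large input time $0$. It suffices to prove the assertions about $x_3$ at time $0$, with $T^{-n}f$ and $\eta/(2b^n)$ in place of $f$ and $\eta$. We rename these $f$ and $\eta$.

Choose a continuous $q$ slightly below $p$, and then $\delta\in(0,p(a))$, so that the maps $z\mapsto T(z+s)$ with $|s|\le\delta$ are uniform contractions of $[q,1]$ into itself. For $|t|<p$, start $x_3$ in $[q,1]$ at time $-k$ and drive it by $s=T^{-j}t$ at each time $-j$. By contraction, its value at time $0$ converges as $k\to\infty$ to a continuous function $Z(\alpha,t)$. The convergence is uniform in the starting value and locally uniform in $(\alpha,t)$.

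The function $Z$ is nondecreasing in $t$, and
$$Z(\alpha,0)=p,\qquad Z(\alpha,Tt)=T\big(Z(\alpha,t)+t\big).$$
The second identity makes $Z$ strictly increasing in $t$. It also shows that its limit $z\le p$ as $t\downarrow-p$ satisfies $z=T(z-p)$. This forces $z\le0$, and hence $z\le-p$. There is therefore a unique $t(\alpha)\in(-p,0)$ with $Z(\alpha,t(\alpha))=f(\alpha)$, and it is continuous.

The word consists of a first reset, a steering word for $T^{-k}t$, then $k-1$ zeros, and the final reset. Choose $k$ large, with $|T^{-k}t|<\delta$. Then choose the steering word, and then the first reset.

Sufficiently small steering inputs preserve the region $|x_2|\ge\delta$ when $x_1=0$. Since the steering orbit ends outside this region, it never enters it. Consequently, for every initial state in $X$, we can arrange that $|s|<\delta$ from the end of the first step until time $-k$, and that $s$ is as close as we please to $T^{-j}t$ at the times $-j=-k,\ldots,-1$.

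The orbit of $p\mathbf e$ starts with $s=0$, so it has $x_3\in[q,1]$ at time $-k$ and is within $\eta$ of $f$ at time $0$. Every orbit has $x_3\le1$ at time $-k$, so it is below $f+\eta$ at time $0$. The orbit of $-p\mathbf e$ has $x_3\le-q$ at time $-k$. Since $t<0$ and $T^k(-q)\to-p$, it is below $-p+\eta$ at time $0$. ∎

**Proof of Theorem 3.** Necessity is the upper semicontinuity of the parameter-encoding map [1, Section 3].

For sufficiency, choose continuous functions $r_j>r$ decreasing to $r$, and continuous functions $l_j<l$ increasing to $l$. For a word $W$, let $h_W(z)$ be the last coordinate of $g_W(z\mathbf e)$. It is strictly increasing in $z$. Call $W$ *admissible* if
$$h_W(-p)<l\quad\text{and}\quad r<h_W(p)\qquad\text{on }J.$$
By semicontinuity and compactness, these inequalities then hold with a uniform margin. The empty word is admissible.

Given an admissible $W$ and an index $j$, choose a continuous $R$ with $r<R<\min\{r_j,h_W(p)\}$. Then $f=h_W^{-1}(R)$ is continuous and $|f|<p$. Let $w$ be given by Lemma 3.4. The map $g_W$ is uniformly continuous in $(\alpha,x)$. Its last coordinate increases with $x_N$, and its other coordinates do not depend on $x_N$. For small $\eta$ it follows that:

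* $wW$ is admissible;
* the last coordinate is below $r_j$ on $g_{wW}(X)$;
* the other coordinates vary by less than $1/j$ on $g_{wW}(X)$.

By oddness, we can prepend another word so that the result is still admissible and the last coordinate is also above $l_j$. Doing this for $j=1,2,\ldots$ defines a left-infinite input.

Its encoding lies in $\{\xi\}\times[l,r]$, where $\xi$ is a uniform limit of continuous functions. By admissibility, the last coordinate takes every value in $[l,r]$ on each of the nested compact sets $g_W(X)$. It therefore takes every such value on their intersection. ∎

**Corollary 3.1.** *In either network of Theorem 3, sets $G,D\subset J$ are the ESP set and the discontinuity set of some parameter-encoding map on $J$ if and only if $D$ is a countable union of closed nowhere dense sets and $G$ is a relatively closed subset of $J\setminus D$. These conditions are necessary for every RNN.*

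**Proof.** The parameter-encoding map is a pointwise limit of the continuous maps $\mathcal E_n$, so $D$ has the stated form by Baire's theorem. Result (R2) gives $G\cap D=\emptyset$. The diameter of the encoding is continuous off $D$, so its zero set $G$ is relatively closed there.

Conversely, write $D=\bigcup_{k\ge1}D_k$ with each $D_k$ closed and nowhere dense. The function $\varphi=\sum_k2^{-k}\mathbf 1_{D_k}$ is u.s.c. and nonnegative, and it vanishes exactly on the dense set $J\setminus D$. Hence it is discontinuous exactly on $D$. Apply Theorem 3 with
$$l=0,\qquad r=\tfrac13p(a)\big(\min\{1,\operatorname{dist}(\cdot,G)\}+\varphi\big).$$
The function $r$ has zero set $G$ and discontinuity set $D$. ∎

## 4. Significance and Discussion

The results of [1] on parameter dependence were derived for arbitrary continuous driven systems. Theorems 1 and 3 show that they are already sharp for the smallest tanh networks. Any theorem that gives a unique edge-of-criticality, a critical exponent, or a modulus of continuity in the gain must restrict the inputs or exclude these networks. By Theorem 2, boundedness, stationarity and ergodicity together do not give a unique edge.

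There is also a consequence for the parameter-stability plot of [1], which is computed from finitely many input values. Appending a word to an input transforms its encodings by injective maps that depend continuously on the gain. This changes neither the ESP set nor the discontinuity set. Every recorded input segment is therefore compatible with every configuration in Theorem 1 and Corollary 3.1, and any guarantee for the plot must rest on a model of the unrecorded past.

The inputs constructed here are special, and the proofs give no useful bound on the lengths of the words. They do not contradict the single edge seen numerically for simple random inputs. Two questions remain open: whether one neuron suffices in Theorem 3, and which $G_\delta$ sets other than open ones can arise from ergodic inputs.
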